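# Learning with Sinkhorn Loss at Any Resolution, and Its Doubly Exponential Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luise, Rudi, Pontil and Ciliberto showed that Sinkhorn distances are structure encoding loss functions (SELF) away from the boundary of a fixed simplex. They deduced a learning rate with an unspecified constant. We determine how far this result extends and what it costs. On any compact ground space, and for every inverse regularization $\lambda$, the Sinkhorn loss between probability measures is SELF if and only if the ground cost is. For the squared Euclidean cost on the unit ball of $\mathbb R^d$, the best constant undergoes a phase transition. It is bounded when $\lambda$ is small. For $1\le\lambda\le d$ it is exponential in $d$ and doubly exponential in $\lambda$. For the sharp Sinkhorn loss the double exponential is a statistical barrier, which no estimator and no bounded output kernel avoids.

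## 1 Introduction

Entropic regularization [2] has made optimal transport a practical loss for predicting histograms [3]. Luise et al. [1] gave this use a statistical foundation. They proved that the sharp and regularized Sinkhorn distances are smooth inside the simplex, and inferred that both are structure encoding loss functions in the sense of [4]. A kernel structured prediction estimator is then universally consistent, with excess risk $O(\ell^{-1/4})$ from $\ell$ examples under a regularity assumption.

Their argument fixes the number $n$ of bins, requires every bin to carry mass at least $\epsilon$, and uses about $n/2$ derivatives. It does not say whether the guarantee survives as the bins are refined, or how its constant grows as the loss approaches the Wasserstein distance. General criteria for the SELF property were later given in [5], and constants for many discrete losses were computed in [6]. To our knowledge, neither question has been answered for Sinkhorn losses.

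This work makes three contributions. First, we show that Sinkhorn losses on all probability measures over a compact space are SELF exactly when the ground cost is. Bins, the lower bound on the masses and smoothness of the cost are all unnecessary. Second, we bound the best constant from above and below for the squared Euclidean cost. It is doubly exponential in $\lambda$ in high dimension, and of the form $\exp(\lambda^{\Theta(d)})$ in dimension $d\ge2$ when $\lambda$ is large.

Third, we turn these lower bounds into a minimax bound in the histogram setting of [1]. There are $n=e^{\Theta(\lambda)}$ bins on which every learner needs $2^{\Omega(n)}$ examples to reach excess risk $n^{-7}$, whichever bounded output kernel expresses the regularity assumption.

## 2 Background: Sinkhorn Distances and Structure Encoding Losses

Throughout, $C$, $c_0$ and $\lambda_0$ are positive absolute constants whose values may change between occurrences.

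**Sinkhorn distances.** Let $X$ be a compact metric space and $c:X\times X\to\mathbb R$ a continuous cost. Let $\mathcal P(X)$ be the compact space of probability measures with the weak topology. For $\lambda>0$ set
$$
\mathrm{OT}_\lambda(a,b)=\min_{T\in\Pi(a,b)}\int c\,dT+\frac1\lambda\mathrm{KL}(T\,|\,a\otimes b),\qquad \mathrm S_\lambda(a,b)=\int c\,dT_\lambda ,
$$
where $\Pi(a,b)$ is the set of couplings and $T_\lambda$ is the minimizer. We call $\mathrm S_\lambda$ the *sharp* and $\mathrm{OT}_\lambda$ the *regularized* Sinkhorn loss. The unregularized transport cost is $\mathrm W\le \mathrm S_\lambda$.

We use the following standard fact [8, 9]. The plan $T_\lambda$ is the only coupling with a density $u(x)e^{-\lambda c(x,y)}v(y)$ with respect to $a\otimes b$, where $u,v$ are positive and continuous. They can be chosen so that the density integrates to one against $b$ for every $x$, and against $a$ for every $y$.

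If $X$ has $n$ points, $\mathcal P(X)$ is the simplex $\Delta_n$. The regularized distance of [1] is then $\mathrm{OT}_\lambda-(H(a)+H(b)+1)/\lambda$, with $H$ the entropy. The extra terms change the constant defined next by at most $(2\log n+1)/\lambda$.

**Structure encoding losses.** For a function $L$ on a product of compact metric spaces, let
$$
\gamma(L)=\inf\Big\{\sup\|\psi\|\cdot\sup\|\psi'\|\ :\ L(z,y)=\langle\psi(z),\psi'(y)\rangle\Big\}.
$$
The infimum is over continuous maps into a separable Hilbert space, which we call *features*. A loss is SELF in the sense of [1, 4] exactly when $\gamma(L)<\infty$. The number $\gamma(L)$ is the factor that the loss contributes to the learning rate (Sec. 5).

Direct sums and tensor products of features show that $\gamma$ is a complete, submultiplicative norm that dominates the supremum norm. It does not increase under a continuous substitution in either argument. A continuous function of one argument has $\gamma$ equal to its supremum norm.

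## 3 Motivation: What Smoothness Does Not See

Let $B^d$ be the Euclidean unit ball with cost $|x-y|^2$. Write $\Gamma(d,\lambda)$ for $\gamma(L)$ on $\mathcal P(B^d)$, where $L$ is either Sinkhorn loss. Our bounds hold for both choices.

**Example 1 (Two antipodal pairs).** Take unit vectors $x,y$, and let $a=\frac12(\delta_x+\delta_{-x})$, $b=\frac12(\delta_y+\delta_{-y})$ and $s=\langle x,y\rangle$. By symmetry the plan is proportional to $e^{-\lambda c}$, so
$$
\mathrm S_\lambda(a,b)=2-2s\tanh(2\lambda s),\qquad \mathrm{OT}_\lambda(a,b)=2-\lambda^{-1}\log\cosh(2\lambda s).\tag{1}
$$
These are real analytic functions of $s$ that do not depend on $d$. They have a complex singularity at $s=i\pi/(4\lambda)$, which enters the unit disc when $\lambda>\pi/4$.

No pair of measures reaches this singularity, but the norm $\gamma$ detects it.

**Proposition 1.** *For every $\lambda>\pi/4$, $\Gamma(d,\lambda)$ grows at least exponentially with $d$. For all $\lambda\ge1$, $\log\Gamma(d,\lambda)\ge c_0d-C$.*

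Thus on the unit ball of an infinite-dimensional Hilbert space the cost is SELF, while the Sinkhorn losses are not if $\lambda>\pi/4$. The effect is akin to the "invisible spectrum" that obstructs norm-controlled inversion in Wiener algebras [13]. The next section shows that compactness removes the obstruction.

## 4 Factorization Properties of Sinkhorn Distances

**Theorem 2.** *Let $X$ be compact, $c$ continuous, $\lambda>0$, and let $L$ be $\mathrm S_\lambda$ or $\mathrm{OT}_\lambda$. Then $L$ is SELF on $\mathcal P(X)$ if and only if $c$ is SELF on $X$.*

*More precisely, suppose $c(x,y)=\langle\psi(x),\psi'(y)\rangle$ with features in the unit ball. Suppose $\psi(X)$ and $\psi'(X)$ each contain an $\eta$-net of size $N(\eta)$. Then $\gamma(L)\le7$ if $\lambda\le1/20$, and for every $\lambda$*
$$
\log\gamma(L)\le Ce^{C\lambda}\log\big(2N(e^{-C(1+\lambda)})\big).\tag{2}
$$

The normalization loses nothing, since rescaling $c$ amounts to rescaling $\lambda$ and $L$.

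*Sketch of the proof.* Necessity follows by evaluating at Dirac masses. For sufficiency we solve the Sinkhorn equations inside the Banach algebra of SELF functions of $(a,b)$. Near a fixed pair $(a_0,b_0)$, the linearized iteration is close to a Markov operator that acts on the features of $b$ alone. A Doeblin bound makes it a contraction, after removing the scaling invariance. Sampling shows that few such neighborhoods cover all pairs, and a partition of unity glues the local solutions. Appendix B contains the details.

The local-to-global scheme is that of the Wiener–Lévy theorem and of Varopoulos' tensor algebras [12]. Contraction and implicit function arguments for the Sinkhorn equations in other norms are well known [10, 11].

**Example 2.** The costs $|x-y|^p$, $0<p\le2$, are squared Hilbert distances [14], so Theorem 2 applies on every compact subset of $\mathbb R^d$. On a torus, a continuous cost $f(x-y)$ is SELF exactly when the Fourier series of $f$ converges absolutely [12]. The same condition therefore decides whether its Sinkhorn losses are SELF.

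The double exponential in (2) is necessary.

**Theorem 3.** *For the squared Euclidean cost on $B^d$ the following hold.*

1. *If $\lambda\le1/40$, then $\Gamma(d,\lambda)\le16$.*
2. *If $1\le\lambda\le d$, then*
$$c_0\big(d+e^{c_0\lambda}\big)-C\ \le\ \log\Gamma(d,\lambda)\ \le\ d\,e^{C\lambda}.$$
3. *If $d\ge2$ and $\lambda\ge\max(d^2,\lambda_0)$, then*
$$\lambda^{c_0d}\ \le\ \log\Gamma(d,\lambda)\ \le\ (C\lambda)^{2d+1}.$$

*Both upper bounds in items 2 and 3 hold for all $d\geq 1$ and $\lambda\ge1$.*

*Sketch of the proof.* For the new lower bounds, we encode two $m$-bit strings in two histograms. A directional derivative of $\mathrm W$ then tells whether the inner product of the strings exceeds a threshold. This function correlates with a Hadamard matrix, which forces $\gamma$ to be exponential in $m$. In high dimension the encoding uses only short transport cycles. The sharp loss then approximates $\mathrm W$ well enough as soon as $\lambda\ge C\log m$. See Appendices C and D.

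**Remark 1 (Phase transition).** Dilating the supports shows that $\lambda\Gamma(d,\lambda)$ is nondecreasing in $\lambda$. So for each loss there is a critical value in $[1/40,\pi/4]$. Below it $\sup_d\Gamma(d,\lambda)$ is finite, and above it the supremum is infinite.

**Remark 2 (Regularization is needed).** The proof also shows that $\mathrm W$ is not SELF on $\mathcal P(B^2)$. Theorem 2 therefore fails at $\lambda=\infty$, already in the plane.

## 5 Learning with Sinkhorn Loss Functions

**Problem setting.** We observe $\ell$ independent pairs $(z_i,y_i)$ from a distribution $\rho$ on $\mathcal Z\times\mathcal P(X)$. The risk of a predictor $f$ is $\mathcal E(f)=\int L(f(z),y)\,d\rho$, and $\mathcal E^*$ is its infimum. Given an input kernel $k$, the estimator of [1, 4] is
$$
\hat f(z)\in\operatorname*{argmin}_{y\in\mathcal P(X)}\sum_{i=1}^\ell w_i(z)L(y,y_i),\qquad w(z)=\big([k(z_i,z_j)]_{ij}+t\ell I\big)^{-1}[k(z,z_i)]_i ,
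$$
with ridge parameter $t>0$.

Rates in [1] assume regularity of the conditional mean embedding $g^*(z)=\int h(y,\cdot)\,d\rho(y|z)$ for the output kernel $h(y,y')=e^{-\|y-y'\|}$. We allow any kernels $h,k$ bounded by one. Let $\mathfrak R(h,k)$ be the set of distributions for which $g^*$ has norm at most $2$ in the tensor product of the two reproducing kernel Hilbert spaces.

**Consistency and rates.** We recall [4, Thms. 4 and 5], in the form given in [5, 6]. Let $L$ be SELF on a compact output space, and let $k$ be continuous.

- If $\mathcal Z$ is compact, $k$ is universal and $t=\ell^{-1/4}$, then $\mathcal E(\hat f)\to\mathcal E^*$ almost surely.
- Let $h$ be the kernel of the normalized second feature map of a near-optimal factorization. If $\rho\in\mathfrak R(h,k)$ and $t=\ell^{-1/2}$, then with probability at least $1-8e^{-s}$,
$$
\mathcal E(\hat f)-\mathcal E^*\le C\gamma(L)\,s^2\,\ell^{-1/4}.\tag{3}
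$$

Theorem 2 gives the following at once.

**Corollary 4.** *If the ground cost is SELF, both statements hold for both Sinkhorn losses on all of $\mathcal P(X)$. For histograms on any finite subset of $B^d$, (3) holds on the closed simplex with $\gamma(L)\le\Gamma(d,\lambda)$, however many bins there are.*

**A lower bound for all estimators.** A large $\gamma(L)$ might only be a weakness of this analysis. The next result rules that out.

**Theorem 5.** *Let $L=\mathrm S_\lambda$ with the squared Euclidean cost. Suppose that either*

- *(a) $\lambda_0\le\lambda\le d$, or*
- *(b) $d\ge2$ and $\lambda\ge\max(d^2,\lambda_0)$.*

*There is a set $X\subset B^d$ of $n$ points, with $e^{c_0\lambda}\le n\le e^\lambda$ in case (a) and $\lambda^{c_0d}\le n\le\lambda^d$ in case (b), and a kernel $k\le1$ on a finite input space, with the following property. For every kernel $h\le1$ on $\Delta_n$, every estimator $\hat f$ and every $\ell\le2^{n/6}$,*
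$$
\sup_{\rho\in\mathfrak R(h,k)}\mathbb E\big[\mathcal E(\hat f)-\mathcal E^*\big]\ge n^{-7}.
$$
*The same holds on $\Delta_n^\epsilon=\{a\in\Delta_n:\min_ia_i\ge\epsilon\}$ for all sufficiently small $\epsilon$.*

In particular, the constant in any $\ell^{-1/4}$ bound valid over this class, including that of [1], is at least $2^{\Omega(n)}$. For $d=\lceil\lambda\rceil$, Theorem 5 and Corollary 4 match. With the best output kernel, the worst-case number of examples needed for excess risk $n^{-7}=e^{-\Theta(\lambda)}$ is $\exp(e^{\Theta(\lambda)})$.

We close with a comparison to earlier lower bounds. Osokin et al. [7] exhibited exponentially poor calibration for particular surrogates of discrete losses. Nowak-Vila et al. [6] obtained polynomial constants for many such losses, and noted that minimax bounds are needed to decide whether constants of this kind reflect statistical difficulty. Theorem 5 provides such a bound for the sharp Sinkhorn loss.

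## 6 Discussion

The learning guarantees of [1] extend to arbitrary measures whenever the ground cost is SELF, and the SELF property extends no further. Resolution has a bounded effect on the constant. Dimension and weak regularization have a large and unavoidable one.

Several points remain open. Theorem 3 is tight only up to constants in the top exponent, and it does not give matching bounds for $d<\lambda<d^2$. We do not know the critical value in Remark 1. Theorem 5 concerns the sharp loss on specially chosen supports, not regular pixel grids.

# Supplementary Material

## A Proof of Proposition 1

Since $\Gamma$ is nondecreasing in $d$, we may assume that $d$ is even. Use Example 1 with $x,y\in\{\pm1\}^d/\sqrt d$. The loss is then a function $F$ of the coordinatewise product $u\in\{\pm1\}^d$ of the two sign vectors, and $s=\sum_iu_i/d$.

If $F=\langle\psi,\psi'\rangle$, the Walsh coefficients satisfy $\hat F(A)=\langle\hat\psi(A),\hat\psi'(A)\rangle$. Cauchy–Schwarz and Parseval give $\Gamma\ge\sum_A|\hat F(A)|$.

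Recall that
$$\log\cosh z=\int_0^\infty\frac{1-\cos tz}{t\sinh(\pi t/2)}\,dt,$$
and note that $\mathrm S_\lambda=\partial_\lambda(\lambda\mathrm{OT}_\lambda)$ in (1). Hence both losses have the form $2-\int_0^\infty(1-\cos ts)\,\omega(t)\,dt$. With $r=\pi t/(4\lambda)$, the densities for $\mathrm{OT}_\lambda$ and $\mathrm S_\lambda$ are respectively
$$
\omega(t)=\frac4{\pi t^2}\frac r{\sinh r}\qquad\text{and}\qquad\omega(t)=\frac4{\pi t^2}\frac{r^2\cosh r}{\sinh^2r}.
$$
Both are at least $4e^{-r}/(\pi t^2)$.

If $|A|=j$ is even, the coefficient of $\cos ts$ at $A$ is $(-1)^{j/2}\sin^j(t/d)\cos^{d-j}(t/d)$. Its sign does not depend on $t$. Summing over even $j\ge2$ gives
$$
\Gamma\ge\int_0^\infty\Big[\tfrac12\big(\cos\tfrac td+\sin\tfrac td\big)^d+\tfrac12\big(\cos\tfrac td-\sin\tfrac td\big)^d-\cos^d\tfrac td\Big]\omega(t)\,dt ,
$$
with a nonnegative integrand. Fix a small $\theta>0$ and restrict to $\theta d\le t\le\theta d+1$. For large $d$,
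$$
\Gamma\ge\Big[\tfrac12(\cos\theta+\sin\theta)^d-1\Big]\frac{4e^{-\pi(\theta d+1)/(4\lambda)}}{\pi(\theta d+1)^2}.
$$
Since $\log(\cos\theta+\sin\theta)=\theta-O(\theta^2)$, this grows exponentially when $\lambda>\pi/4$ and $\theta$ is small enough. One value of $\theta$ serves for all $\lambda\ge1$. For bounded $d$, use $\Gamma\ge\sup|L|\ge4$. ∎

## B Proof of Theorem 2

Necessity follows from $L(\delta_x,\delta_y)=c(x,y)$. Assume from now on that $c=\langle\psi,\psi'\rangle$ with features in the unit ball.

For compact $U,V\subset\mathcal P(X)$, let $\mathfrak B$ be the Banach algebra of functions $F(a,x;b,y)$ on $(U\times X)\times(V\times X)$ with finite norm $\|F\|=\gamma(F)$. The operators
$$I_aF=\int F\,da(x),\qquad I_bF=\int F\,db(y)$$
have norm one, because they average the features on one side. The averaged features are continuous, by uniform continuity on compact sets. Exponentials, and logarithms and inverses of elements close to $1$, are defined by power series.

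### B.1 Small $\lambda$

Take $U=V=\mathcal P(X)$ and $\lambda\le1/20$. Consider functions $g$ that do not depend on $x$, with $I_bg=0$ and $\|g\|\le5\lambda$. Put
$$\Psi(g)=-(1-I_a)\log I_be^{g-\lambda c}.$$
Since $I_bg=0$,
$$\|I_be^{g-\lambda c}-1\|\le e^{6\lambda}-1-5\lambda\le2\lambda\le0.1 .$$
Hence $\|\Psi(g)\|\le4\lambda/0.9\le5\lambda$. In a direction $g'$ with $I_bg'=0$, the derivative of $\Psi$ is
$$-(1-I_a)\Big[I_b\big((e^{g-\lambda c}-1)g'\big)\big/I_be^{g-\lambda c}\Big].$$
Its norm is at most $2(e^{0.3}-1)\|g'\|/0.9\le0.8\|g'\|$.

The map $\Psi'$ obtained by exchanging the two sides satisfies the same bounds. So there is a fixed point $f=\Psi(g)$, $g=\Psi'(f)$. Then $I_be^{f+g-\lambda c}$ does not depend on $x$, and $I_ae^{f+g-\lambda c}$ does not depend on $y$. The density of $T_\lambda$ is therefore
$$p=e^{f+g-\lambda c}/Z,\qquad Z=I_aI_be^{f+g-\lambda c}.$$
We have $\|Z-1\|\le e^{11\lambda}-1-10\lambda\le5\lambda\le1/4$, and so $\|p\|\le3$. Finally, $\mathrm S_\lambda=I_aI_b(cp)$ and $\lambda\mathrm{OT}_\lambda=-\log Z$. Both losses have norm at most $7$.

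### B.2 A local solution

Now let $\lambda\ge1/20$, $\kappa=e^{2\lambda}$ and $\beta=\kappa^2$. Put $K=e^{-\lambda(1+c)}\in[\kappa^{-1},1]$. Then $K(x,y)=\langle\varphi(x),\varphi'(y)\rangle$, where
$$
\varphi=e^{-\lambda/2}\bigoplus_{j\ge0}\frac{(\sqrt\lambda\,\psi)^{\otimes j}}{\sqrt{j!}}
$$
and $\varphi'$ is built in the same way from $-\psi'$. These features lie in the unit ball, and $\|\varphi(x)-\varphi(x')\|\le(1+\lambda)\|\psi(x)-\psi(x')\|$.

Let $\mathcal U$ be the set of functions $u=1/\langle\varphi,\omega\rangle$, where $\omega=\int\varphi'\,d\nu$ for some $\nu\in\mathcal P(X)$. They take values in $[1,\kappa]$. For a signed measure $m$, define
$$
|m|_*=\sup_{u\in\mathcal U}\Big\|\int u^2\,\varphi\otimes\varphi\,dm\Big\| .
$$
Contracting the tensor with $\omega$ shows that also $\|\int u\varphi\,dm\|\le|m|_*$. Define $\mathcal U'$ and $|\cdot|_*'$ by exchanging $\varphi$ and $\varphi'$. The integrands are equicontinuous, so $|a-a_0|_*$ is weakly continuous in $a$.

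**Lemma 6.** *Let $\delta=\beta^{-7}/1200$ and $a_0,b_0\in\mathcal P(X)$. On $U=\{a:|a-a_0|_*\le\delta/\beta\}$ and $V=\{b:|b-b_0|'_*\le\delta/\beta\}$, we have $\gamma(L|_{U\times V})\le6\beta$.*

*Proof. Step 1: the base point.* Let $p_0=u_0Kv_0$ be the optimal density for $(a_0,b_0)$, normalized by $\int v_0\,db_0=1$. Then $u_0\in\mathcal U$. The function $v_0$ takes values in $[\kappa^{-1},\kappa]$ and is an element of $\mathcal U'$ multiplied by a number at most one. Hence $p_0\ge1/\beta$ and $\|p_0\|\le\beta$.

Put $r=I_bp_0$ and $r'=I_ap_0$. We have
$$r'-1=v_0(y)\Big\langle\int u_0\varphi\,d(a-a_0),\ \varphi'(y)\Big\rangle,$$
and similarly for $r$. Therefore $\|r-1\|,\|r'-1\|\le\delta$.

*Step 2: the linear part.* On functions $w$ that do not depend on $x$, let $Qw=I_a(p_0I_b(p_0w))$. This operator integrates $w$ against $q_a(y,y')\,db(y')$, where
$$q_a(y,y')=\int p_0(x,y)p_0(x,y')\,da(x).$$
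Let $Q_0$ be the corresponding operator with kernel $q_{a_0}$. The factorization
$$
q_a-q_{a_0}=v_0(y)v_0(y')\Big\langle\int u_0^2\,\varphi\otimes\varphi\,d(a-a_0),\ \varphi'(y)\otimes\varphi'(y')\Big\rangle
$$
gives $\|Q-Q_0\|\le\delta$.

The kernel $q_{a_0}$ does not depend on $a$. It satisfies $q_{a_0}\ge1/\beta$ and
$$\int q_{a_0}(y,y')\,db(y')=\int p_0\,r\,da_0\le1+\delta .$$
Thus $Q_0-\beta^{-1}I_b$ integrates the features of $(b,y')$ against a nonnegative measure of mass at most $1+\delta-1/\beta$. It follows that
$$
\|Q-\beta^{-1}I_b\|\le1-1/\beta+2\delta.\tag{4}
$$

*Step 3: the contraction.* Let $R=\beta^{-5}/100$. For $w$ not depending on $x$, with $\|w\|\le R$, set
$$
e=I_b(p_0(1+w))-1,\qquad e'=I_a\frac{p_0}{1+e}-1,\qquad\Phi(w)=\frac1{1+e'}-1-\beta^{-1}I_bw .
$$
Write $E(z)=z^2/(1+z)$. For $\|z\|\le0.1$ we have $\|E(z)\|\le2\|z\|^2$ and $\|E'(z)\|\le3\|z\|$. In this notation,
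$$
\begin{aligned}
e&=(r-1)+I_b(p_0w),\\
e'&=(r'-1)-I_a(p_0e)+I_a(p_0E(e)),\\
\Phi(w)&=-e'+E(e')-\beta^{-1}I_bw .
\end{aligned}
$$
Hence $\|e\|\le2\beta R$ and $\|e'\|\le5\beta^2R\le1/20$. At $w=0$ the same identities give $\|\Phi(0)\|\le6\beta\delta=R/(2\beta)$.

The derivative of $e'$ in $w$ differs from $-Q$ by at most $3\beta^2\|e\|$, and has norm at most $2\beta^2$. So the derivative of $\Phi$ differs from $Q-\beta^{-1}I_b$ by at most
$$3\beta^2\|e\|+6\beta^2\|e'\|\le36\beta^4R.$$
By (4), its norm is at most $1-1/(2\beta)$. Thus $\Phi$ maps the ball of radius $R$ into itself and has a fixed point $w$.

*Step 4: identification.* Put $u=1/(1+e)$ and $v=1+w$. By construction $I_b(p_0uv)=1$, so $I_b(v(1+e'))=I_aI_b(p_0uv)=1$. The fixed point equation reads
$$v(1+e')=1-\beta^{-1}(1+e')I_bw .$$
Integrating against $b$, and using $1+e'>0$, gives $I_bw=0$. Therefore $I_a(p_0uv)=v(1+e')=1$, and $p_0uv$ is the density of $T_\lambda$.

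It follows that $\mathrm S_\lambda=I_aI_b(cp_0uv)$ has norm at most $2\beta$. Moreover,
$$\lambda\mathrm{OT}_\lambda=-\lambda+I_a\log(u_0u)+I_b\log(v_0v)$$
has norm at most $5\lambda+1/20\le6\lambda$. ∎

### B.3 Covering and gluing

Suppose that $\mathcal P(X)$ is covered by $\mathcal N$ open balls of radius $\delta/\beta$, for each of the two seminorms. Take continuous partitions of unity $(\chi_i)$ and $(\chi'_j)$ subordinate to the two covers. Multiplying the local features by $\chi_i$ and $\chi'_j$ extends them continuously by zero. Summing the functions $\chi_i(a)\chi_j'(b)L(a,b)$ gives
$$
\gamma(L)\le6\beta\,\mathcal N^2.\tag{5}
$$

We bound $\mathcal N$ by Maurey's empirical method [15]. Let $\hat a$ be the empirical measure of $M$ independent draws from $a$. The seminorm $|\hat a-a|_*$ is a supremum over test functions $s/t^2$, where
$$s=\langle A,\varphi\otimes\varphi\rangle\in[-1,1],\qquad t=\langle\varphi,\omega\rangle\in[\kappa^{-1},1],\qquad\|A\|,\|\omega\|\le1 .$$
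The map $(s,t)\mapsto s/t^2$ is $3\kappa^3$-Lipschitz on this rectangle.

By Maurer's inequality [16], the Rademacher average of a $\Lambda$-Lipschitz function of two classes is at most $\sqrt2\Lambda$ times the sum of their Rademacher averages. Each linear class here has average at most $M^{-1/2}$. Symmetrization gives $\mathbb E|\hat a-a|_*\le17\kappa^3M^{-1/2}$.

Moving each atom to a point of an $\eta$-net of $\psi(X)$ adds at most $4\kappa^3(1+\lambda)\eta\le4\kappa^4\eta$. With $M=\lceil C\kappa^{38}\rceil$ and $\eta=10^{-4}\kappa^{-20}$, the total is less than $\delta/\beta=\kappa^{-16}/1200$. The same argument applies to $|\cdot|_*'$. So $\mathcal N\le N(\eta)^M$, and (5) gives (2). ∎

## C Hard Instances

Let $m$ be a large integer, $\sigma=1/(100m)$ and $\alpha=1/(2m+2)$. For independent uniform $\xi,\zeta\in\{0,1\}^m$, write $Z=\sum_i\xi_i\zeta_i$.

A *hard instance of order $m$ for $\lambda$* consists of the following data.

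- A finite set $X\subset B^d$ whose smallest nonzero cost $\mu\le1$ is attained at a pair $p_+,p_-$.
- Histograms $b^\zeta$ and $a^{\xi,\theta}=a^{\xi,0}+\theta\sigma(\delta_{p_+}-\delta_{p_-})$ on $X$, for $\theta\in[0,1]$.
- A function $\tau(\xi,\zeta)\in[-1,1]$.

With $G=\mu^2\sigma\alpha/32$, we require:

- **(H1)** $\mathrm W(a^{\xi,\theta},b^\zeta)=\mathrm W(a^{\xi,0},b^\zeta)+\mu\sigma\theta\,\tau(\xi,\zeta)$.
- **(H2)** $|\mathbb E(-1)^Z\tau|\ge\alpha$.
- **(H3)** For all $\lambda'\ge\lambda/2$, $\mathrm S_{\lambda'}-\mathrm W\le G/8$ at all pairs $(a^{\xi,\theta},b^\zeta)$ and $(a^{\xi,\theta},a^{\xi,\theta'})$.

Since $\mathrm W\ge\mu\,\mathrm{TV}$, we automatically have $\mathrm W(a^{\xi,\theta},a^{\xi,\theta'})=\mu\sigma|\theta-\theta'|$.

**Lemma 7.** *In cases (a) and (b) of Theorem 5, there is a hard instance on $n\le3m$ points, with $n$ in the stated range and $G\ge c_0m^{-6}$.*

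*Proof.* Put $s_j=\mathbb E(-1)^Z\mathbf 1_{Z\ge j}$. Then $|s_j-s_{j+1}|=\mathbb P(Z=j)$ and $s_{m+1}=0$. So some $J\in\{0,\dots,m\}$ has $|s_J|\ge\alpha$. Since $\mathbb E(-1)^Z=2^{-m}$, both $\mathbf 1_{Z\ge J}$ and $1-2\cdot\mathbf 1_{Z\ge J}$ satisfy (H2).

**Dimension $d\ge3$: the points.** Let $r\le1/2$ and $m+1\le r^{2-d}$. By a volume argument, the unit ball of $\mathbb R^{d-2}$ contains $m+1$ points at mutual distance at least $r$. Lift them to the unit sphere of $\mathbb R^{d-1}\times\{0\}$, which does not decrease distances. Call the lifted points $p_+,p_1,\dots,p_m$.

Add a point $p_-$ on this sphere at distance $r/3$ from $p_+$. We call these $m+2$ points *sites*. The pair $p_\pm$ has cost $\mu=r^2/9$, and every other pair of distinct sites has cost at least $2\mu$.

Finally add the poles $A=-e_d$ and $B=e_d$. Each has cost $2$ to every site, and their mutual cost is $4$. The poles will act as the reservoir used in partial transport [17]. Here $n=m+4$.

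**The histograms.** Define

- $a^{\xi,\theta}$ to have mass $\sigma\xi_i$ at $p_i$, mass $\sigma(m+\theta)$ at $p_+$, mass $\sigma(1-\theta)$ at $p_-$, and the rest at $B$;
- $b^\zeta$ to have mass $\sigma(1-\zeta_i)$ at $p_i$, mass $\sigma(m+J)$ at $A$, and the rest at $p_-$.

Subtract $2$ from the costs in row $B$ and $2$ from those in column $A$. This changes the cost of every plan by the same amount $2a_B+2b_A$, which does not depend on $\theta$. All entries in row $B$ and column $A$ now cost zero.

The total surplus at the sites is $\sigma(Z+m+\theta)$, and $A$ absorbs at most $\sigma(m+J)$. So mass at least $o=\sigma(\theta+Z-J)_+$ must move between distinct sites, at a cost of at least $\mu o$.

The following plan $T^*$ attains this bound. Leave the common mass in place, send $o$ from $p_+$ to $p_-$, send the remaining surplus to $A$, and fill all remaining demand from $B$. Since $Z-J$ is an integer, (H1) holds with $\tau=\mathbf 1_{Z\ge J}$.

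**The Sinkhorn error.** Exponential error bounds for general linear programs appear in [18]. We use a direct cycle argument to get the exponent we need.

Let $T=T_{\lambda'}$. Decompose $T-T^*$ into at most $n^2$ simple alternating cycles of the bipartite row–column graph, with signs agreeing with those of $T-T^*$. Consider a cycle of weight $t$ with $q$ positive edges. Let $D\le4n$ be the cost of its positive edges minus that of its negative edges. Every positive edge has $T_e\ge t$, so the scaling form of $T$ gives
$$
t^q\le\prod_{+}T_e=e^{-\lambda'D}\prod_{-}T_e\le e^{-\lambda'D}.
$$

Negative edges lie in the support of $T^*$. At most one of them joins distinct sites, and its cost is $\mu$. Let $j$ be the number of positive edges that join distinct sites. Each costs at least $\mu$. If a negative edge of cost $\mu$ is present, every such positive edge except possibly its reverse costs at least $2\mu$. It follows that $D>0$ implies $j\ge1$ and $D\ge j\mu$.

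At most two positive edges lie in row $B$ or column $A$. A positive diagonal edge shares its row with a negative edge, which must either lie in column $A$ or join the pair $p_\pm$. So at most two positive edges are diagonal, and $q\le j+4$. Every cycle with $D>0$ therefore has $t\le e^{-\lambda'\mu/5}$. Summing over cycles,
$$
\mathrm S_{\lambda'}-\mathrm W\le4n^3e^{-\lambda\mu/10}.
$$

For the pairs $(a^{\xi,\theta},a^{\xi,\theta'})$, an optimal plan is diagonal except for one edge between $p_+$ and $p_-$. The same argument applies, with $B$ counted as an ordinary site and with no reservoir. Hence (H3) holds whenever $\lambda r^2\ge C\log(m/r)$.

In case (a), take $r=1/2$ and $m=\lfloor e^{c_1\lambda}\rfloor$ for a small absolute constant $c_1$. In case (b) with $d\ge3$, take $r=\lambda^{-1/8}$ and $m=\lfloor r^{2-d}\rfloor-1$. There the condition holds because $d\le\sqrt\lambda$. In both cases $\mu\ge c_0m^{-2}$, so $G\ge c_0m^{-6}$.

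**Dimension $d=2$.** Take $n=2m+2$ equally spaced points on the unit circle, so that $\mu=4\sin^2(\pi/n)\ge16/n^2$. Points $j\le n/2$ steps apart have cost at least $j\mu$. For $j=2$ this follows from the double angle formula, and for $j\ge3$ from $\sin(\pi j/n)\ge2j/n$.

Orient the edges of the cycle consistently. Let edge $0$ go from $p_+$ to $p_-$, and define an edge flow $F$ by

- $F_0=\sigma\theta$;
- $F_i=\sigma(2\xi_i+2\zeta_i-3)$ for $1\le i\le m$;
- $F_e=\pm\sigma$ on the other $m+1$ edges, exactly $m+1-J$ of which are positive.

Split $F=F^a+F^b$, where $F^a$ contains the terms $\sigma\theta$ and $2\sigma\xi_i$. Let $a^{\xi,\theta}$ be the uniform histogram plus $\operatorname{div}F^a$, and let $b^\zeta$ be the uniform histogram minus $\operatorname{div}F^b$. All their entries exceed $8\sigma$.

The flows with divergence $a-b$ are $F+t$, $t\in\mathbb R$. Routing any plan along the cycle shows that $\mathrm W\ge\mu\min_t\sum_e|F_e+t|$, as in [19]. Equality holds, because the optimal flow is at most $4\sigma$ on each edge and can be realized by one-step moves.

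This minimum is the sum of the $m+1$ largest $F_e$ minus the sum of the $m+1$ smallest. For $0<\theta<1$, $F_0$ is in the upper half exactly when $Z<J$. So (H1) holds with $\tau=1-2\cdot\mathbf 1_{Z\ge J}$.

Every coupling has $\mathrm{KL}(T\,|\,a\otimes b)\le\log n$, so $\mathrm S_{\lambda'}-\mathrm W\le2\log n/\lambda$. Since $G\ge c_0m^{-6}$, (H3) holds for $m=\lfloor\lambda^{1/7}\rfloor$. ∎

## D Proofs of Theorems 3 and 5

We use the following form of the discrepancy method [20]. If $\|\phi(\zeta)\|\le1$ in a Hilbert space, orthogonality of the characters $(-1)^Z$ gives
$$
\mathbb E_\xi\big\|\mathbb E_\zeta(-1)^Z\phi(\zeta)\big\|^2\le2^{-m}.\tag{6}
$$
In particular, $|\mathbb E(-1)^ZF(\xi,\zeta)|\le2^{-m/2}\gamma(F)$ for every $F$.

### D.1 Proof of Theorem 3

**Lower bounds.** Take a hard instance from Lemma 7 and put
$$F(\xi,\zeta)=\mathrm S_\lambda(a^{\xi,1},b^\zeta)-\mathrm S_\lambda(a^{\xi,0},b^\zeta).$$
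By (H1)–(H3), $|\mathbb E(-1)^ZF|\ge\mu\sigma\alpha-G/8\ge G$. Since $\gamma(F)\le2\gamma(\mathrm S_\lambda)$, we get $\gamma(\mathrm S_\lambda)\ge G2^{m/2}/2$.

The same bound holds for $\mathrm W$. Using the planar instances with $m\to\infty$ proves Remark 2.

It also holds for the average of $\mathrm S_{\lambda'}$ over $\lambda'\in[\lambda/2,\lambda]$. By the envelope theorem, $\partial_\lambda(\lambda\mathrm{OT}_\lambda)=\mathrm S_\lambda$. So this average equals
$$2\big(\mathrm{OT}_\lambda(a,b)-\mathrm{OT}_\lambda(a',b')\big),$$
where $a',b'$ are the images of $a,b$ under $x\mapsto x/\sqrt2$. Hence $\gamma(\mathrm{OT}_\lambda)\ge G2^{m/2}/8$ on $\mathcal P(B^d)$.

For both losses, $\log\Gamma\ge m/4$ when $m$ is large. Together with Proposition 1, this gives the lower bounds in items 2 and 3.

**Upper bounds.** Each loss equals $\int|x|^2da+\int|y|^2db$ plus twice the corresponding loss for the cost $-\langle x,y\rangle$ with parameter $2\lambda$. Item 1 and the upper bound in item 2 now follow from Theorem 2, with $N(\eta)\le(3/\eta)^d$.

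For item 3 we improve the covering in (5). Take the cost $-\langle x,y\rangle$, with $\psi(x)=x$ and $\lambda\ge1$. Let $x\in B^d$ and $z\in\mathbb C^d$ with $|z|\le1/\lambda$. Then $K(x+z,y)$ has argument at most $1$ in absolute value, and modulus at least $1/(e\kappa)$. Also $\|\varphi(x+z)\|^2\le e^3$. So, for every $u\in\mathcal U$, the map $u^2\varphi\otimes\varphi$ extends holomorphically to this complex ball, with norm at most $C\kappa^2$.

Partition $B^d$ into at most $(5\lambda)^d$ cells of radius $1/(2\lambda)$. On each cell, the Taylor polynomial of degree $j$ has error at most $C\kappa^22^{-j}$. With $j=\lceil C\lambda\rceil$, the error is below $\delta/(10\beta)$.

Replacing the integrands by these piecewise polynomials defines a seminorm that depends on at most $D=(5\lambda)^d(j+1)^d$ scalar moments. On differences of probability measures it is within $\delta/(5\beta)$ of $|\cdot|_*$. In this seminorm $\mathcal P(B^d)$ lies in a ball of radius $2\kappa^2$. A volume argument gives
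$$\log\mathcal N\le D\log(C\kappa^2\beta/\delta)\le(C\lambda)^{2d+1}.$$
The same holds for $|\cdot|_*'$, and (5) concludes the proof. ∎

### D.2 Proof of Theorem 5

Take a hard instance from Lemma 7 and any kernel $h\le1$.

*Step 1: choosing $\xi$.* Put
$$t_\xi=\mathbb E_\zeta(-1)^Z\tau(\xi,\zeta),\qquad v_\xi=\mathbb E_\zeta(-1)^Zh(b^\zeta,\cdot).$$
By (H2), $|t_\xi|\ge\alpha/2$ for at least a fraction $\alpha/2$ of all $\xi$. By (6), $\|v_\xi\|^2>4\cdot2^{-m}/\alpha$ for at most a fraction $\alpha/4$. So we can fix $\xi\ne0$ with
$$|t_\xi|\ge\alpha/2,\qquad\|v_\xi\|^2\le4\cdot2^{-m}/\alpha .$$
Write $a^\theta=a^{\xi,\theta}$.

*Step 2: two label distributions.* Let $\pi_\pm$ be the law of $b^\zeta$ when $\zeta$ is uniform on $\{(-1)^Z=\pm1\}$. Put $\eta=\mu/32$ and
$$
\rho_\pm=w_0\delta_{a^0}+w_1\delta_{a^1}+\eta\,\pi_\pm,\qquad w_0+w_1=1-\eta,\qquad w_1-w_0=\eta\,\mathbb E_\zeta\tau(\xi,\zeta).
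$$
Their mean embeddings have the form $\bar g\pm\eta v_\xi$, with $\|\bar g\|\le1$. By (H1), the $\mathrm W$-risk of $a^\theta$ under $\rho_\pm$ is affine in $\theta$, with slope $\pm\eta\mu\sigma t_\xi$. This slope has absolute value at least $G/2$.

*Step 3: no prediction suits both.* Let $y\in\Delta_n$. Let $e$ be the sum over all coordinates of the distance from $y_i$ to the interval between $a^0_i$ and $a^1_i$. Then
$$
\mathrm W(y,a^0)+\mathrm W(y,a^1)\ge\mu\big(\mathrm{TV}(y,a^0)+\mathrm{TV}(y,a^1)\big)=\mu(\sigma+e).
$$
Choose $a^\theta$ by clipping the $p_+$ coordinate of $y$ to its interval. Then $\mathrm{TV}(y,a^\theta)\le e$.

Both $a^0$ and $a^1$ carry weight at least $\min(w_0,w_1)\ge1/4$, and the remaining weight is at most $2\eta$. Costs are at most $4$, so $\mathrm W$ is $4$-Lipschitz in total variation. Replacing $y$ by $a^\theta$ therefore lowers each of the two $\mathrm W$-risks by at least $\mu e/4-8\eta e=0$.

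Now $\mathrm S_\lambda\ge\mathrm W$ everywhere. By (H3), the smallest $\mathrm S_\lambda$-risk exceeds the smallest $\mathrm W$-risk on the segment by at most $G/8$. Hence the two excess $\mathrm S_\lambda$-risks of any $y$, under $\rho_+$ and $\rho_-$, sum to at least $G/2-G/4=G/4$.

*Step 4: the learning problem.* We finish with the classical unseen-input argument [21]. Let $N=\lfloor\alpha2^m/4\rfloor$, and let the input be uniform on $\{1,\dots,N\}$. Take $k(i,j)=(1+\mathbf 1_{i=j})/2$. For a sign vector $s\in\{\pm\}^N$, give input $i$ the label distribution $\rho_{s_i}$. Then
$$\|g^*\|^2\le2\|\bar g\|^2+2N\eta^2\|v_\xi\|^2\le4,$$
so all these distributions belong to $\mathfrak R(h,k)$.

Draw $s$ uniformly at random. If $\ell\le2^{n/6}\le2^{m/2}\le N/2$, the test input is absent from the sample with probability at least $1/2$. In that event its sign is independent of the sample. By Step 3, the expected excess risk is at least $G/16$, which exceeds $2n^{-7}$ for large $m$.

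For $\Delta_n^\epsilon$, replace each label and each comparison histogram $a$ by $(1-n\epsilon)a+\epsilon\mathbf 1$. Step 1 applies unchanged to the perturbed labels. By Theorem 2, $\mathrm S_\lambda$ is uniformly continuous on $\Delta_n\times\Delta_n$. So, for small $\epsilon$, the bound in Step 3 remains at least $G/8$, and the expected excess risk is at least $n^{-7}$. ∎
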